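Claude

*Autonomous unpublished manuscript*

Probability Theory/Statistics

# Upper and lower classes for the smoothed Kaplan–Meier estimator

**Abstract**

Let $\dot F_n$ be the kernel-smoothed Kaplan–Meier estimator of a distribution function $F$ with Lipschitz density, under a continuous censoring distribution $G$. Put $D_n=\sqrt n\sup_{x\le T}|\dot F_n(x)-F(x)|$, with $T$ fixed below the upper endpoint of the observations. The Chung–Smirnov property describes the large values of $D_n$ to first order. We give two series tests that decide which monotone sequences of iterated logarithm order $D_n$ exceeds, or falls below, infinitely often. Under stated conditions on the bias, they cover regular bandwidths up to the order $(L_n/n)^{1/4}$, where $L_n=\log\log n$. For bandwidths $O((nL_n^3)^{-1/4})$ they yield, almost surely,

$$\limsup_{n\to\infty}\frac{D_n^2/(2C_{F,G}^2)-L_n}{\log L_n}=\kappa,\qquad \limsup_{n\to\infty}\frac{\pi^2V/(8D_n^2)-L_n}{\log L_n}=4,$$

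with explicit constants $C_{F,G}$, $V$ and $\kappa$. The possible values of $\kappa$ are exactly $3/2$ and the points of $[2,5/2]$. The method also sharpens Mogul'skii's law for the classical Kolmogorov–Smirnov statistic to a series test.

**Résumé**

**Classes supérieures et inférieures pour l'estimateur de Kaplan–Meier lissé.** La densité des durées étant lipschitzienne et la loi de censure continue, nous donnons deux critères qui déterminent les suites monotones, d'ordre du logarithme itéré, franchies une infinité de fois par l'écart maximal normalisé de cet estimateur. L'écart est pris avant la fin du support des observations, sous des conditions sur la fenêtre et le biais.

## Version française abrégée

La propriété de Chung–Smirnov ne retient de la censure que la variance maximale de l'estimateur. Les Théorèmes 2.1 et 2.2 précisent les enveloppes supérieure et inférieure de l'écart $D_n$ par la convergence de deux séries, où figure le biais de lissage.

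Pour une fenêtre assez petite, le coefficient du terme en $\log\log\log n$ de l'enveloppe supérieure dépend de la censure et décrit l'ensemble $\{3/2\}\cup[2,5/2]$. Celui de l'enveloppe inférieure vaut toujours $4$. La preuve du critère inférieur repose sur la log-concavité des mesures gaussiennes.

## 1. Introduction

Consider iid lifetimes $X_i$ with distribution function (df) $F$, and iid censoring times $C_i$ with df $G$, independent of the lifetimes. For $i\le n$, one observes $\min(X_i,C_i)$ and whether $X_i\le C_i$. Write $\widehat F_n$ for the Kaplan–Meier estimator (KME) [11]. Its smoothed version, with kernel $K$ and bandwidth $a_n$, is

$$\dot F_n(x)=\int \widehat F_n(x-a_nu)K(u)\,du. \tag{1}$$

Throughout, $F$ and $G$ are continuous, $S=1-F$, and $T$ is fixed with $0<F(T)<1$ and $G(T)<1$. We write $\|g\|_T=\sup_{x\le T}|g(x)|$ and $L_n=\log\log n$. By Breslow and Crowley [5], the limit of $\sqrt n(\widehat F_n-F)$ is

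$$\Psi(x)=S(x)W(d(x)),\qquad d(x)=\int_{-\infty}^x\frac{dF}{S^2(1-G)}, \tag{2}$$

where $W$ is a Wiener process. Put

$$\sigma^2=S^2d,\qquad C_{F,G}=\|\sigma\|_T,\qquad V=\int_{-\infty}^T\frac{dF}{1-G},\qquad D_n=\sqrt n\,\|\dot F_n-F\|_T .$$

Ould-Saïd and Yazourh-Benrabah [19] showed that smoothing preserves the Chung–Smirnov constant found for the KME by Csörgő and Horváth [9]. Assuming mainly that the density has a bounded derivative and that $a_n=o((L_n/n)^{1/4})$, they obtained

$$\limsup_{n\to\infty}D_n/\sqrt{2L_n}=C_{F,G}\quad\text{a.s.} \tag{3}$$

(The factor $2$ is printed in the numerator in [19]. The case $G=0$ shows that it belongs in the denominator.) For uncensored data, see Winter [21] and Degenhardt [10], and the later extensions to varying bandwidths [16] and boundary kernels [20].

The bandwidth is absent from (3), and censoring enters only through the height of $\sigma$. For the empirical df $F_n$, much more is known. Chung [7] proved that $\sqrt n\sup|F_n-F|$ exceeds an increasing sequence $\lambda_n$ infinitely often exactly when $\sum n^{-1}\lambda_n^2e^{-2\lambda_n^2}=\infty$. In the opposite direction, Mogul'skii [17] proved that $\liminf\sqrt{nL_n}\sup|F_n-F|=\pi/\sqrt8$. This raises the question of the present Note: *what are the exact upper and lower classes of $D_n$, and how do censoring and smoothing change them?*

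Upper class results for other empirical and Gaussian processes are due to Adler and Brown [2] and Albin [3], and our upper test uses classical ideas. The new points there are the treatment of the bias and the range of second-order constants that censoring can produce.

We know of no earlier lower class test for $\dot F_n$, $\widehat F_n$ or even $F_n$. The closest result is that of Khoshnevisan, Levin and Méndez-Hernández [12]. They showed that the capacity of a centred ball of radius $\varepsilon$ in Wiener space is of order $\varepsilon^{-6}$ times its measure. Smoothing forces us to consider balls whose centres move and may go to infinity. For such balls, first-order results are due to Csáki [8], de Acosta [1], and Kuelbs, Li and Talagrand [14]. We show by a convexity argument that the factor $\varepsilon^{-6}$ persists, without having to compute the measure of the ball.

## 2. Results

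Our conditions on the distribution, the kernel and the bandwidth are the following.

$$F\text{ has a Lipschitz density }f\text{ on }\mathbb R,\quad K\text{ is a probability density on }[-1,1],\quad \int uK(u)\,du=0, \tag{4}$$

$$a_n\downarrow0,\qquad na_n\text{ is nondecreasing},\qquad a_n=O\big((L_n/n)^{1/4}\big). \tag{5}$$

The normalized bias and its scale are

$$b_n(x)=\sqrt n\int\big(F(x-a_nu)-F(x)\big)K(u)\,du,\qquad t_n=\tfrac12\sqrt n\,a_n^2\int u^2K(u)\,du .$$

Thus $\|b_n\|_T=O(t_n)=O(\sqrt{L_n})$. The Cameron–Martin space $\mathcal H$ of $\Psi$ consists of the functions $h(x)=\int_{-\infty}^x\dot h\,dF$ with

$$|h|_{\mathcal H}^2=\int_{-\infty}^T(\dot h+h/S)^2(1-G)\,dF<\infty .$$

We say that a series *decides* an event if the event has probability $0$ when the series converges, and probability $1$ when it diverges. The notation $x_n\asymp y_n$ means that the ratio stays between positive constants for large $n$, and "i.o." means infinitely often.

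**Theorem 2.1.** *Assume (4) and (5). Let $\lambda_n\asymp L_n^{1/2}$ be nondecreasing, with $\limsup\|b_n\|_T/\lambda_n<1$. For $1\le j\le\lceil\lambda_n^2F(T)\rceil$, let $\Delta_{j}=\{x\le T:\ j-1\le\lambda_n^2F(x)\le j\}$, and put*

$$Q_n=\sum_j\ \sup_{x\in\Delta_{j}}\exp\Big(-\frac{(\lambda_n-|b_n(x)|)^2}{2\sigma^2(x)}\Big).$$

*Then $\sum_n\lambda_nQ_n/n$ decides $\{D_n>\lambda_n\text{ i.o.}\}$.*

**Theorem 2.2.** *Assume (4) and (5). Let $\varepsilon_n\asymp L_n^{-1/2}$ be nonincreasing. Suppose that there are $\vartheta<1$ and $h_n\in\mathcal H$ such that, for large $n$,*

$$\|b_n-h_n\|_T\le\vartheta\varepsilon_n,\qquad |h_n|_{\mathcal H}^2=O(L_n). \tag{6}$$

*Then $\{D_n\le\varepsilon_n\text{ i.o.}\}$ is decided by*

$$\sum_n\frac1{n\varepsilon_n^6}\,\mathbb P\big(\|\Psi+b_n\|_T\le\varepsilon_n\big). \tag{7}$$

The first corollary describes the effect of censoring. Let

$$m(\delta)=\mathbb P\big(X_1\le T,\ \sigma^2(X_1)\ge C_{F,G}^2-\delta\big),\qquad \kappa=\frac52-\liminf_{\delta\downarrow0}\frac{\log m(\delta)}{\log\delta}.$$

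**Corollary 2.3.** *Assume (4) and (5).*

(i) *If $a_n=O((nL_n)^{-1/4})$, then for every $\lambda_n\uparrow\infty$ the event $\{D_n>\lambda_n\text{ i.o.}\}$ is decided by*

$$\sum_n\frac{\lambda_n^3}{n}\int_{-\infty}^T\exp\Big(-\frac{\lambda_n^2}{2\sigma^2(x)}\Big)dF(x), \tag{8}$$

*and*

$$\limsup_{n\to\infty}\frac{D_n^2/(2C_{F,G}^2)-L_n}{\log L_n}=\kappa\quad\text{a.s.} \tag{9}$$

*One always has $\kappa\in\{3/2\}\cup[2,5/2]$. For fixed $F$ and $T$ with $F(T)>1/2$, each of these values is attained by some continuous $G$.*

(ii) *If $a_n=O((nL_n^3)^{-1/4})$, then for every $\varepsilon_n\downarrow0$ the event $\{D_n\le\varepsilon_n\text{ i.o.}\}$ is decided by*

$$\sum_n\frac1{n\varepsilon_n^6}\exp\Big(-\frac{\pi^2V}{8\varepsilon_n^2}\Big),$$

*and*

$$\limsup_{n\to\infty}\frac{\pi^2V/(8D_n^2)-L_n}{\log L_n}=4\quad\text{a.s.}$$

*Both parts also hold for $\sqrt n\|\widehat F_n-F\|_T$, without (4) and (5).*

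The second corollary describes the effect of larger bandwidths.

**Corollary 2.4.** *Assume (4) and (5), and let $f'$ be Lipschitz.*

(i) *Suppose that $\sigma$ has a unique maximizer $x_0$ on $(-\infty,T]$ and that $t_n\sqrt{L_n}/\log L_n\to\tau<\infty$. Then (9) holds with $\kappa$ replaced by $\kappa+\sqrt2\,\tau|f'(x_0)|/C_{F,G}$.*

(ii) *Suppose that $J=\int_{-\infty}^T(f''/f+f'/S)^2(1-G)\,dF$ is finite and that $Jt_n^2/(2L_n)\to\theta$. Then, almost surely,*

$$\liminf_{n\to\infty}\sqrt{L_n}\,D_n=\begin{cases}\pi\sqrt{V/(8(1-\theta))}&\text{if }\theta<1,\\ +\infty&\text{if }\theta\ge1.\end{cases}$$

(iii) *Suppose that $f>0$ and that $f''/f$ has bounded variation on $(-\infty,T]$. Then, for nonincreasing $\varepsilon_n\asymp L_n^{-1/2}$, the event $\{D_n\le\varepsilon_n\text{ i.o.}\}$ is decided by*

$$\sum_n\frac1{n\varepsilon_n^6}\exp\Big(-\frac{\pi^2V}{8\varepsilon_n^2}-\frac{Jt_n^2}2\Big).$$

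Finally, we have the lower class counterpart of Chung's test.

**Corollary 2.5.** *Let $F_n$ be the empirical df of an uncensored sample from a continuous $F$, and let $\varepsilon_n\downarrow0$. Then $\sum_n n^{-1}\varepsilon_n^{-7}\exp(-\pi^2/(8\varepsilon_n^2))$ decides $\{\sqrt n\sup_{\mathbb R}|F_n-F|\le\varepsilon_n\text{ i.o.}\}$.*

**Remarks.**

1. Under the bandwidth condition of [19], $\|b_n\|_T=o(\sqrt{L_n})$, so Theorem 2.1 applies and contains (3). Corollary 2.4(i) shows that this condition does not preserve the upper classes.

2. For $G=0$ and $F(T)\ge1/2$, the series (8) is Chung's and $\kappa=2$. If $F(T)>1/2$, every value in $[2,5/2]$ occurs with $C_{F,G}=1/2$, the uncensored constant. For example, $1-G=\min(1,2S)$ gives $\kappa=5/2$. Censoring that is invisible in (3) can therefore appear in the next term.

3. Condition (6) asks for little more than is needed for the terms of (7) to matter. By (14) below, the indices $n$ for which no $h$ satisfies $\|b_n-h\|_T\le\varepsilon_n$ and $|h|_{\mathcal H}^2\le4L_n$ contribute a finite sum.

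4. Corollary 2.4(iii) covers the logistic law and the logarithm of a Weibull lifetime. When $\theta\ge1$, we do not determine the order of the lower envelope.

**Proof.** Below, $c$ and $C$ are positive constants not depending on $n$, the integer $n$ is large, and $\|\cdot\|=\|\cdot\|_T$. Let $E$ be the space of continuous functions on $[-\infty,T]$. Let $\Psi^s$ denote $e^{-s/2}\Psi+\sqrt{1-e^{-s}}\,\Psi'$, where $\Psi'$ is an independent copy of $\Psi$.

We use two standard facts on centred Gaussian measures. They are log-concave [4], which implies Anderson's inequality. Also, by hypercontractivity [18], two identically distributed Gaussian elements $\xi$ and $\xi'=\rho\xi+\sqrt{1-\rho^2}\,\xi''$, with $\xi''$ an independent copy of $\xi$ and $0\le\rho\le1$, satisfy

$$\mathbb P(\xi\in A,\ \xi'\in B)\le\big(\mathbb P(\xi\in A)\,\mathbb P(\xi'\in B)\big)^{1/(1+\rho)}. \tag{10}$$

*Step 1. Reduction to a Gaussian sequence.* Choose $T'>T$ with $F(T')<1$ and $G(T')<1$. By the strong approximation of the KME [6,15], on a suitable space there are iid copies $\Psi_i$ of $\Psi$ with

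$$\Big\|n(\widehat F_n-F)-\sum_{i\le n}\Psi_i\Big\|_{T'}=O(\log^2n)\quad\text{a.s.}$$

Put $U_n=n^{-1/2}\sum_{i\le n}\Psi_i$. The functions $S$ and $d$ are Lipschitz on $(-\infty,T']$. The usual exponential bound for the Wiener modulus of continuity and the Borel–Cantelli lemma show that $U_n$ oscillates by $O(\sqrt{a_n\log n})=O(n^{-1/9})$ over intervals of length $a_n$. Hence (1) gives

$$D_n=\|U_n+b_n\|+O(n^{-1/9})\quad\text{a.s.} \tag{11}$$

By (4), the derivative in $a$ of $\int F(x-au)K(u)\,du$ is $O(a)$, uniformly in $x$. By (5), $0\le a_n-a_{n+1}\le a_n/n$. Therefore

$$\|b_{n+1}-b_n\|\le C\sqrt{L_n}/n. \tag{12}$$

For the unsmoothed KME, (11) and (12) hold with $b_n=0$.

*Step 2. A common criterion.* For real $y$, we treat together the two cases

$$r_n=L_n^{-1},\qquad A_n(y)=\{w\in E:\|w+b_n\|>\lambda_n-y\sqrt{r_n}\},$$

$$r_n=L_n^{-3},\qquad A_n(y)=\{w\in E:\|w+b_n\|\le\varepsilon_n+y\sqrt{r_n}\}.$$

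Put $p_n(y)=\mathbb P(\Psi\in A_n(y))$. We claim that $\sum p_n(0)/(nr_n)$ decides the corresponding event for $D_n$, provided that

(a) $p_n(y)\asymp p_n(0)$ for every fixed $y$;

(b) $\int_0^1\mathbb P\big(\Psi\in A_n(-1),\ \Psi^s\in A_n(-1)\big)\,ds\le Cr_np_n(-1)$.

By (11), it is enough to show that, almost surely, $U_n\in A_n(1)$ finitely often if the series converges, and $U_n\in A_n(-1)$ infinitely often if it diverges.

Suppose that it converges. Define $n_{k+1}=\lceil n_k(1+r_{n_k})\rceil$, and let $n_{k-1}\le l<n_k\le n\le N=n_{k+1}$. With $\rho=\sqrt{n/N}$, write

$$U_N+b_N=\rho\,(U_n+b_n)+\xi .$$

Here $\xi$ is independent of $\Psi_1,\dots,\Psi_n$. Since $r_n\sqrt{L_n}\le\sqrt{r_n}$, (12) shows that $\|\xi\|\le C\sqrt{r_n}$ with probability at least $1/2$. It also gives $\|b_N-b_l\|=O(\sqrt{r_l})$.

The boundary is monotone and $1-\rho=O(r_n)$. So $U_n\in A_n(1)$ and $\|\xi\|\le C\sqrt{r_n}$ imply $U_N\in A_l(y_0)$, for a fixed $y_0$. Stopping at the first $n$ with $U_n\in A_n(1)$, we obtain

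$$\mathbb P\big(U_n\in A_n(1)\text{ for some }n\in[n_k,n_{k+1}]\big)\le2p_l(y_0)\le Cp_l(0).$$

The weights $1/(lr_l)$, $n_{k-1}\le l<n_k$, have sum of order one. Averaging over $l$ and summing over $k$, we conclude by the Borel–Cantelli lemma.

Suppose now that the series diverges, and write $A_n=A_n(-1)$ and $p_n=p_n(-1)$. Let $w_{n,k}$ be the squared norm of the projection of $\mathbb 1_{A_n}(\Psi)$ on the $k$th Wiener chaos. Then

$$\mathbb P(\Psi\in A_n,\ \Psi^s\in A_n)=p_n^2+\sum_{k\ge1}w_{n,k}e^{-ks/2}. \tag{13}$$

Thus $\sum_{k\ge1}w_{n,k}\le p_n$, and (b) gives $\sum_{k\ge1}w_{n,k}/k\le Cr_np_n$.

The pair $(U_n,U_l)$ has correlation $\rho_{nl}=\sqrt{(n\wedge l)/(n\vee l)}$. The covariance of $\mathbb 1_{A_n}(U_n)$ and $\mathbb 1_{A_l}(U_l)$ is therefore at most $\sum_{k\ge1}\rho_{nl}^k\sqrt{w_{n,k}w_{l,k}}$. Moreover, $\sum_l\rho_{nl}^k/l\le4/k+1/n$. For $Z_M=\sum_{n\le M}\mathbb 1_{A_n}(U_n)/(nr_n)$, the inequality $2xy\le x^2+y^2$ now yields

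$$\operatorname{Var}Z_M\le\sum_{n\le M}\frac1{nr_n^2}\sum_{k\ge1}w_{n,k}\Big(\frac4k+\frac1n\Big)\le C\sum_{n\le M}\frac{p_n}{nr_n}=C\,\mathbb EZ_M .$$

By (a), $\mathbb EZ_M\to\infty$. Chebyshev's inequality and monotonicity give $Z_M\to\infty$ a.s. This proves the claim.

*Step 3. The upper class.* Write $\lambda=\lambda_n$, $b=b_n$ and $\lambda'=\lambda-y\sqrt{r_n}=\lambda+O(1/\lambda)$. We show that $p_n(y)\asymp Q_n/\lambda$.

Put $z(x)=(\lambda-|b(x)|)/\sigma(x)$ and $z_j=\inf_{\Delta_j}z$. We have $z\ge c\lambda$ everywhere and $z(T)\le C\lambda$, so $Q_n\ge e^{-C\lambda^2}$. For a small fixed $d_0>0$, the cells meeting $\{d\le d_0\}$ contribute at most $e^{-c\lambda^2/d_0}$, both to $p_n(y)$ and to $Q_n$. They can be discarded.

On each remaining cell, $z\asymp\lambda$ and $d$ varies by $O(\lambda^{-2})$. Consequently

$$\frac{\inf_{\Delta_j}(\lambda'-|b|)/S}{\sup_{\Delta_j}\sqrt d}=z_j+O(1/\lambda).$$

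By (2) and the reflection principle, $|\Psi+b|$ exceeds $\lambda'$ on $\Delta_j$ with probability at most $C\lambda^{-1}e^{-z_j^2/2}$. Summation gives $p_n(y)\le CQ_n/\lambda$.

For the reverse bound, let $x_j\in\Delta_j$ attain $z_j$. Let $E_j$ be the event $\{\pm\Psi(x_j)>\lambda'-|b(x_j)|\}$, where the sign is that of $b(x_j)$. It implies $\|\Psi+b\|>\lambda'$, and its probability satisfies $q_j\asymp\lambda^{-1}e^{-z_j^2/2}\le e^{-c\lambda^2}$.

For $i<j$, the correlation of $\Psi(x_i)$ and $\Psi(x_j)$ is

$$\sqrt{d(x_i)/d(x_j)}\le1-c(j-i-1)\lambda^{-2}.$$

Hence (10) gives $\mathbb P(E_i\cap E_j)\le C(q_i+q_j)e^{-c(j-i)}$. The second moment inequality then gives $\mathbb P(\bigcup E_j)\ge c\sum q_j\ge cQ_n/\lambda$. This proves (a).

For (b), put $p=p_n(-1)\le e^{-cL_n}$. By (10), the integrand is at most $p^{1+\tanh(s/4)}$. Its integral over $[0,1]$ is at most $5p/\log(1/p)\le Cr_np$. Theorem 2.1 follows from Step 2.

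*Step 4. Small balls.* Let $B$ be a centred Gaussian element of a separable Banach space, with Cameron–Martin norm $|\cdot|$. For any vector $g$, put $I(g,\varepsilon)=\inf\{|h|^2/2:\|h+g\|\le\varepsilon\}$. We use the following inequalities, which go back to [14]:

$$\mathbb P(\|B+g\|\le\varepsilon)\le e^{-I(g,\varepsilon)}\,\mathbb P(\|B\|\le\varepsilon), \tag{14}$$

$$\mathbb P(\|B+g\|\le\varepsilon+\delta)\ge e^{-I(g,\varepsilon)}\,\mathbb P(\|B\|\le\delta). \tag{15}$$

We recall the proof, since our $g$ need not lie in the support of $B$. Inequality (15) follows from the Cameron–Martin formula and symmetry.

For (14), let $A=\{w:\|w+g\|\le\varepsilon\}$ have positive probability. The Gaussian barycentre of any non-null subset of $A$ lies in $A$ and in the Cameron–Martin space. Thus $A$ has an element $h$ of least Cameron–Martin norm, and $\langle h,k\rangle\ge|h|^2$ for every Cameron–Martin element $k$ of $A$.

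Let $\hat h$ be the measurable linear functional associated with $h$. The set $A\cap\{\hat h<|h|^2\}$ is null, since otherwise its barycentre would violate this inequality. So $\hat h\ge0$ a.e. on $A-h$, and

$$\mathbb P(B\in A)=e^{-|h|^2/2}\,\mathbb E\big[e^{-\hat h(B)};\,B\in A-h\big]\le e^{-|h|^2/2}\,\mathbb P(B\in A-h).$$

Anderson's inequality completes the proof of (14).

We also need

$$\mathbb P(\|\Psi\|\le\varepsilon)\asymp\exp\big(-\pi^2V/(8\varepsilon^2)\big)\qquad(\varepsilon\downarrow0). \tag{16}$$

In the time scale $v=\int_{-\infty}^xdF/(1-G)\in[0,V]$, the process $\Psi$ has unit diffusion coefficient and drift $-\omega\Psi$, where $\omega=(1-G)/S$ has bounded variation. By Girsanov's and Itô's formulas, its density with respect to Wiener measure is

$$\exp\Big(-\frac12\int\omega\,d(w^2)+\frac12\int\omega\,dv-\frac12\int\omega^2w^2\,dv\Big).$$

Integration by parts shows that this is bounded above and away from zero on the unit ball. Thus (16) follows from the classical estimate for $W$.

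*Step 5. The lower class.* Fix $y$, and write $\varepsilon=\varepsilon_n+y\sqrt{r_n}$ and $b=b_n$. Then $\varepsilon^6\asymp r_n$ and $\|b\|\le C/\varepsilon$. We let the width of the ball depend on $x$. For $\eta\in E$, put

$$\Pi(\eta)=\mathbb P\big(|\Psi(x)+b(x)|\le\varepsilon+\eta(x)\text{ for all }x\le T\big),$$

so that $\Pi(0)=p_n(y)$. The function $\log\Pi$ is concave and nondecreasing. By (6), (15) and (16), there is a constant $c_0>0$ with $\Pi(-c_0\varepsilon)\ge e^{-C/\varepsilon^2}$.

In particular, $\log\Pi$ is bounded near $0$, so it has a continuous supergradient there. By monotonicity, this supergradient is a positive measure $\nu$ on $[-\infty,T]$:

$$\Pi(\eta)\le\Pi(0)\exp\Big(\int\eta\,d\nu\Big)\qquad\text{for all }\eta\in E. \tag{17}$$

Taking $\eta=-c_0\varepsilon$ shows that the total mass of $\nu$ is at most $C\varepsilon^{-3}$. Taking $\eta$ to be a constant of order $\varepsilon^3$ then proves (a).

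Next we show that $\nu$ is spread out. Fix six disjoint compact intervals $I_1<\dots<I_6$ in $(-\infty,T)$, each of positive $F$-measure. Choose them so that the gap preceding each one also has positive $F$-measure. We claim that

$$\nu(I_j)\ge c\,\varepsilon^{-3},\qquad j=1,\dots,6. \tag{18}$$

Choose $[x_1,x_2]$ in the interior of $I_j$ with $1<S(x_1)/S(x_2)\le3/2$. Condition on $\Psi$ outside $(x_1,x_2)$. On $[x_1,x_2]$ we then have $\Psi+b=B+g$. Here $g$ is fixed by the conditioning, and $B$ is $S$ times a Brownian bridge in the time scale $d$, independent of the conditioning. With norms taken on $[x_1,x_2]$, (14) and (15) give, whatever $g$ is,

$$\mathbb P(\|B+g\|\le3\varepsilon)\ \ge\ \frac{\mathbb P(\|B\|\le2\varepsilon)}{\mathbb P(\|B\|\le\varepsilon)}\,\mathbb P(\|B+g\|\le\varepsilon).$$

The ratio is at least $e^{c/\varepsilon^2}$. Indeed, a Brownian bridge of length $\ell$ stays in $[-r,r]$ with logarithmic probability asymptotic to $-\pi^2\ell/(8r^2)$, and $2/S(x_1)>1/S(x_2)$.

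Now take $\eta\in E$ with $0\le\eta\le2\varepsilon$, equal to $2\varepsilon$ on $[x_1,x_2]$ and zero outside $I_j$. Removing the conditioning gives $\Pi(\eta)\ge e^{c/\varepsilon^2}\Pi(0)$. Comparison with (17) proves (18).

To prove (b), take $y=-1$. In law, $(\Psi,\Psi^s)=(\alpha\Psi'+\beta\Psi'',\ \alpha\Psi'-\beta\Psi'')$, where $\Psi'$ and $\Psi''$ are independent copies of $\Psi$, and

$$\beta^2=1-\alpha^2=(1-e^{-s/2})/2\asymp s\qquad(0<s\le1).$$

Both components lie in $A_n(-1)$ exactly when $|\alpha\Psi'+b|+\beta|\Psi''|\le\varepsilon$ pointwise. On this event, $\|\Psi'\|\le C/\varepsilon$. Since $1-\alpha\le\beta^2$, it follows that

$$|\Psi'+b|\le\varepsilon+C\beta^2/\varepsilon-\beta|\Psi''| .$$

Apply (17) conditionally on $\Psi''$. For $\beta\le\varepsilon^2$, the term $C\beta^2/\varepsilon$ costs only a bounded factor. By (18), the probability of the event is at most

$$C\,\Pi(0)\,\mathbb E\exp\Big(-c\beta\varepsilon^{-3}\sum_{j=1}^6|Y_j|\Big),\qquad Y_j=\frac1{\nu(I_j)}\int_{I_j}\Psi''\,d\nu .$$

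The vector $(Y_j)$ has a density bounded independently of $\nu$. To see this, write $\Psi''=S\,W(d)$ and condition on all increments of $W(d)$ except its total increments over the six gaps. These six independent Gaussian variables enter $(Y_j)$ through a triangular matrix with diagonal entries at least $S(\max I_6)$.

We conclude that, for $\beta\le\varepsilon^2$,

$$\mathbb P\big(\Psi\in A_n(-1),\ \Psi^s\in A_n(-1)\big)\le C\,\Pi(0)\min\{1,(\varepsilon^3/\beta)^6\}.$$

At $\beta=\varepsilon^2$ this bound is $C\Pi(0)\varepsilon^6$. By (13), the left side is nonincreasing in $s$, so the latter bound also holds for all larger $\beta$. The integral in (b) is therefore at most

$$C\,\Pi(0)\Big(\varepsilon^6+\int_0^1\min\{1,\varepsilon^{18}s^{-3}\}\,ds\Big)\le C\varepsilon^6\,\Pi(0).$$

This proves (b), and Theorem 2.2 follows from Step 2.

*Step 6. Corollaries 2.3 and 2.5.* First let $\lambda_n\asymp L_n^{1/2}$ and $\varepsilon_n\asymp L_n^{-1/2}$.

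In Corollary 2.3(i), $\lambda_n\|b_n\|=O(1)$. On the cells retained in Step 3, $\sigma^{-2}$ varies by $O(\lambda_n^{-2})$ over any two adjacent cells. Hence $Q_n\asymp\lambda_n^2\int_{-\infty}^Te^{-\lambda_n^2/(2\sigma^2)}dF$, which gives (8).

In Corollary 2.3(ii), $\|b_n\|=O(\varepsilon_n^3)$, so (6) holds with $h_n=0$. The test follows from (a) and (16).

For Corollary 2.5, take $G=0$, $b_n=0$ and $T=+\infty$, so that $\Psi$ is a Brownian bridge composed with $F$. The approximation (11) holds by Komlós, Major and Tusnády [13]. Steps 2 and 5 apply, with the six intervals chosen in $\{0<F<1\}$ and with (16) replaced by Kolmogorov's estimate $\mathbb P(\|\Psi\|\le\varepsilon)\asymp\varepsilon^{-1}e^{-\pi^2/(8\varepsilon^2)}$.

The restriction on the order of the boundaries is removed by truncation. In either lower test, write the series as $\sum\varphi(\varepsilon_n)/n$, where $\varphi$ is increasing near $0$. Choose $y_-<y_+$ such that

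$$\sum\varphi(y_-L_n^{-1/2})/n<\infty,\qquad \varphi(y_+L_n^{-1/2})\ge(\log n)^{-1/2}.$$

Replacing $\varepsilon_n$ by $\varepsilon_n\vee y_-L_n^{-1/2}$ changes neither the convergence of the series nor the probability of the event. If then $\varepsilon_n\le y_+L_n^{-1/2}$ eventually, the case already treated applies.

Otherwise, put $\varepsilon_l'=\varepsilon_l\wedge y_+L_l^{-1/2}$. For infinitely many $n$, we have $\varepsilon'_l\ge y_+L_n^{-1/2}$ for all $l\le n$. The series for $\varepsilon'$ thus diverges, and the event has probability one. Both conclusions pass to the larger sequence $\varepsilon$. The same truncation, with the inequalities reversed, applies to (8).

The constant $4$ is obtained by choosing $\pi^2V/(8\varepsilon_n^2)=L_n+z\log L_n$. The series then behaves like $\sum L_n^{3-z}/(n\log n)$, which converges exactly when $z>4$.

We turn to $\kappa$. Put $u_T=F(T)$ and $\gamma(u)=1/(1-G(F^{-1}(u)))$. Then $\sigma^2=\phi\circ F$, where $\phi$ is Lipschitz on $[0,u_T]$, $\phi(0)=0$, and

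$$\phi'(u)=\gamma(u)-\frac{2\phi(u)}{1-u}\quad\text{a.e.} \tag{19}$$

Since $\gamma$ is nondecreasing, $\phi(u)+Cu^2$ is convex for large $C$. So $\phi$ has derivative zero at every interior maximizer.

If the left derivative vanishes at some maximizer $u_0$, convexity gives $\phi(u)\ge C_{F,G}^2-C(u-u_0)^2$. In that case $m(\delta)\ge c\sqrt\delta$. Otherwise $u_T$ is the only maximizer and has positive left derivative, so $m(\delta)\asymp\delta$. Hence $\kappa\in[2,5/2]$ in the first case, and $\kappa=3/2$ in the second.

To prove (9), let

$$R(y)=\int_0^{u_T}\exp\big\{-y\big(C_{F,G}^2/\phi(u)-1\big)\big\}\,du .$$

For large $y$ we have $c\,m(1/y)\le R(y)\le m(Cy^{-1}\log y)+y^{-2}$. Thus $\limsup\log R(y)/\log y=\kappa-5/2$. With $\lambda_n^2=2C_{F,G}^2(L_n+z\log L_n)$, the series (8) behaves like

$$\int^\infty y^{3/2-z}R(y+z\log y)\,dy .$$

As $R$ is monotone, this converges for $z>\kappa$ and diverges for $z<\kappa$.

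It remains to attain all the values when $u_T>1/2$. The choice $1-G=S^2$ gives $\phi(u)=\frac13\big((1-u)^{-1}-(1-u)^2\big)$, whose derivative is positive. Hence $\kappa=3/2$.

Next let $q\ge2$ and let $\delta_0\ge0$ be small. Prescribe $\phi(u)=u(1-u)$ for $u\le1/2$, and $\phi(u)=\frac14-\delta_0(u-\frac12)^q$ for $1/2\le u\le u_T$. The function $\gamma$ defined by (19) is continuous, equal to $1$ up to $1/2$, and increasing afterwards. So $G=1-1/\gamma(F)$ on $(-\infty,T]$ extends to a continuous df. It gives $\kappa=5/2-1/q$ if $\delta_0>0$, and $\kappa=5/2$ if $\delta_0=0$.

*Step 7. Corollary 2.4.* Taylor's formula gives $\|b_n-t_nf'\|=O(t_na_n)$, which is $O(\varepsilon_n^3)$ when $\varepsilon_n\asymp L_n^{-1/2}$.

For (i), take $\lambda_n^2=2C_{F,G}^2(L_n+z\log L_n)$. Points outside a fixed neighbourhood of $x_0$ contribute a convergent series in Theorem 2.1. Inside it, the bias multiplies each exponential by $\exp(\lambda_n|b_n|/\sigma^2+o(1))$. This factor is a power of $L_n$ whose exponent is arbitrarily close to $\sqrt2\,\tau|f'(x_0)|/C_{F,G}$ when the neighbourhood is small. The calculation of Step 6 gives the result.

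For (ii), note that $f'(-\infty)=0$ and that $f''=0$ a.e. on $\{f=0\}$. Thus $f'\in\mathcal H$ and $|f'|_{\mathcal H}^2=J$. Condition (6) holds with $h_n=t_nf'$, and by (a) we may replace $b_n$ by $t_nf'$ in (7).

Since balls of $\mathcal H$ are closed in $E$, we have $I(f',\delta)\to J/2$ as $\delta\downarrow0$. For $\varepsilon_n=yL_n^{-1/2}$, the bounds (14)–(16) give

$$\log\mathbb P(\|\Psi+t_nf'\|\le\varepsilon_n)=-\Big(\frac{\pi^2V}{8y^2}+\theta+o(1)\Big)L_n .$$

So (7) converges if $\pi^2V/(8y^2)+\theta>1$, and diverges if this quantity is less than $1$. This proves (ii).

For (iii), $J$ is finite and the same replacement of $b_n$ is allowed. The Cameron–Martin formula gives

$$\mathbb P(\|\Psi+t_nf'\|\le\varepsilon_n)=e^{-Jt_n^2/2}\,\mathbb E\big[e^{t_n\zeta};\,\|\Psi\|\le\varepsilon_n\big],\qquad \zeta=\int_{-\infty}^T(1-G)\Big(\frac{Sf''}f+f'\Big)\,d\Big(\frac\Psi S\Big).$$

The integrand has bounded variation, so $|\zeta|\le C\|\Psi\|$ by integration by parts. Since $t_n\varepsilon_n=O(1)$, the expectation is of the order given in (16). Theorem 2.2 completes the proof. $\square$
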